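\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\Ag}{\mathcal{A}}

\title{Competing Marketing Campaigns in Social Networks:\\ A Complete Logic for Any Order of Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized influence in threshold networks under one promotional campaign and, separately, under one preventive campaign. This paper gives a sound and complete system for any finite sequence of promotional and preventive campaigns. Each campaign has its own budget, is chosen with knowledge of the earlier ones, and precedes the diffusion. As in their work, networks are finite and may contain agents that a formula does not name. Both of their completeness theorems follow as special cases. For rational budgets, provability is $\Pi^p_2$-complete. The paper also shows that no recursive axiomatization exists once arbitrary Boolean connectives are allowed between the campaigns.
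\end{abstract}

\section{Introduction}

\subsection{Social Networks}

This paper is about diffusion in a social network in which two parties spend money on opposite goals. One of them, the {\em promoter}, wants a product to spread. The other, the {\em preventer}, wants to stop it. A tobacco company and a health agency are an example: each can watch the other's advertising and answer it.

We use the threshold model of Granovetter~\cite{g78} and Schelling~\cite{s78}, with marketing added as by Naumov and Tao~\cite{nt}. An agent $b$ has a threshold $\theta(b)$ and a propensity $\lambda(b)$, which can have either sign. Each adopter $a$ exerts pressure $w(a,b)$ on $b$. If $Z$ is the set of current adopters and the amount $s(b)$ has been spent on $b$, then $b$ adopts when
\begin{equation}\label{adopt}
\lambda(b)\cdot s(b)+\sum_{a\in Z}w(a,b)\ge\theta(b).
\end{equation}

\subsection{Influence Relation}

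A set of agents $A$ influences a set $B$, written $A\rhd B$, if the diffusion that starts from $A$ reaches all of $B$. This relation obeys Armstrong's axioms of functional dependency~\cite{a74}. Azimipour and Naumov~\cite{an} axiomatized it for networks with a fixed function $w$.

The closest work to ours is~\cite{nt}, which adds a budget to the relation in two ways. We write $A\rhd_{\pr p}B$ if {\em some} campaign of cost at most $p$ makes $A$ influence $B$, and $A\rhd_{[q]}B$ if {\em every} campaign of cost at most $q$ does. The main results of~\cite{nt} are two completeness theorems, one for each relation. In the first system, which also describes budget-constrained functional dependency~\cite{nt15}, budgets add up along a chain of influences. In the second they stay constant. Neither language contains both relations, and neither describes one campaign answering another.\footnote{A comment in the arXiv source file of~\cite{nt} mentions a game between opposing campaigns. That paper does not develop the idea.}

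Other logics of diffusion describe updates of a network~\cite{ch15,bcrs} or sellers' strategies in diffusion auctions~\cite{gmp}. Repeated competing campaigns have been analyzed as games over opinion dynamics~\cite{vlmm}. To our knowledge, influence in threshold networks under competing budgeted campaigns has not been axiomatized before, even for one move by each party.

\subsection{Competitive Marketing}

A {\em schedule} is a finite word made of promotional moves $\pr p$ and preventive moves $[q]$. The statement $A\rhd_\sigma B$ says that the promoter can ensure that $A$ influences $B$ when the parties spend according to schedule $\sigma$. Moves are observed, unspent money is not carried over, and the diffusion runs after the last move. For example, $A\rhd_{\pr2[3]\pr1}B$ says that she has a campaign of cost at most $2$ such that she can overcome any reply of cost at most $3$ by spending at most $1$ more.

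Call two schedules {\em parallel} if they differ at most in the budgets of their promotional moves. For parallel schedules, $\sigma+\tau$ is obtained by adding the promotional budgets position by position and keeping the preventive budgets. For instance, $\pr2[3]\pr0+\pr1[3]\pr4=\pr3[3]\pr4$. Our main result, Theorem~\ref{completeness}, is that the following axioms are sound and complete for finite networks that may contain unnamed agents. A comma denotes union.
\begin{enumerate}
\item Reflexivity: $A\rhd_\sigma B$, where $B\subseteq A$,
\item Augmentation: $A\rhd_\sigma B\to A,C\rhd_\sigma B,C$,
\item Transitivity: $A\rhd_\sigma B\to(B\rhd_\tau C\to A\rhd_{\sigma+\tau}C)$, where $\sigma$ and $\tau$ are parallel,
\item Monotonicity: $A\rhd_{\sigma[q]\tau}B\to A\rhd_{\sigma[q']\tau}B$, where $q'\le q$,
\item Delay: $A\rhd_{\sigma\pr p[q]\tau}B\to A\rhd_{\sigma[q]\pr p\tau}B$,
\item Regrouping: $A\rhd_\sigma B\leftrightarrow A\rhd_\tau B$, where $\tau$ results from $\sigma$ by deleting a move with budget $0$, replacing $\pr p\pr{p'}$ with $\pr{p+p'}$, or replacing $[q][q']$ with $[q+q']$.
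\end{enumerate}
There is no bound on the number of moves, and a formula may mix different schedules. The two theorems of~\cite{nt} are recovered from one-move schedules (Corollary~\ref{old}).

The new difficulty is that a network sees only the total spending, while a countermodel must be sensitive to the order in which the money was spent. We build a network in which each purchase by the promoter protects her against a limited set of attacks. She can choose this set to cover the past attacks, but she cannot guess the future ones. Unlike in~\cite{nt}, the size of a countermodel must depend on the values of the budgets (Corollary~\ref{size}).

Naumov and Tao suggested computational complexity as a further topic. We show that provability with rational budgets is $\Pi^p_2$-complete, both for our system and for their promotional system, and coNP-complete for their preventive system (Theorem~\ref{complexity}). Finally, we show a limit to further generalization. If campaigns are treated as modalities that nest freely with Boolean connectives, then the valid formulas are not recursively enumerable (Theorem~\ref{nonaxiom}).

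Section~\ref{networks} recalls the model. Section~\ref{competitive} proves soundness, completeness, and the complexity bounds. Section~\ref{nested} treats the modal language, and Section~\ref{conclusion} concludes.

\section{Social Networks}\label{networks}

The first two definitions are those of~\cite{nt}.

\begin{definition}
A social network $N=(\Ag,w,\lambda,\theta)$ consists of a finite set of agents $\Ag$ and functions $w:\Ag\times\Ag\to\mathbb R_{\ge0}$ and $\lambda,\theta:\Ag\to\mathbb R$. A spending function is a map $s:\Ag\to\mathbb R_{\ge0}$. Its cost is $\|s\|=\sum_{a\in\Ag}s(a)$.
\end{definition}

\begin{definition}
For $A\subseteq\Ag$, let $A^0_s=A$. Let $A^{n+1}_s$ consist of $A^n_s$ and all $b$ that satisfy~(\ref{adopt}) with $Z=A^n_s$. Let $A^*_s=\bigcup_nA^n_s$.
\end{definition}

Call a set $Z$ {\em $s$-closed} if it contains every $b$ that satisfies~(\ref{adopt}). The set $A^*_s$ is $s$-closed because $\Ag$ is finite. Since $w\ge0$, induction on $n$ puts $A^n_s$ inside each $s$-closed superset of $A$. Thus $A^*_s$ is the least $s$-closed superset of $A$.

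\begin{definition}
Write $s\preceq t$ if $\lambda(a)s(a)\le\lambda(a)t(a)$ for each $a\in\Ag$. Let $s^+$ agree with $s$ on agents of non-negative propensity and vanish elsewhere. Let $s^-=s-s^+$.
\end{definition}

The relation $\preceq$ is a preorder compatible with addition. Also, $s^-\preceq s\preceq s^+$ and $s^-\preceq0\preceq s^+$.

\begin{lemma}\label{closure}
If $B\subseteq A^*_s$, then $B^*_s\subseteq A^*_s$. If $s\preceq t$, then $A^*_s\subseteq A^*_t$.
\end{lemma}
\begin{proof}
In the first case, $A^*_s$ is an $s$-closed superset of $B$. In the second, every $t$-closed set is $s$-closed.
\end{proof}

\begin{lemma}\label{split}
For $p,q\ge0$, a spending function has cost at most $p+q$ if and only if it is the sum of spending functions of costs at most $p$ and at most $q$.
\end{lemma}
\begin{proof}
Cost is additive. If $p+q>0$, split $s$ into $\frac p{p+q}s$ and $\frac q{p+q}s$. If $p+q=0$, only the zero function qualifies.
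\end{proof}

\section{Logic of Competitive Marketing}\label{competitive}

\subsection{Syntax and Semantics}

\begin{definition}
A schedule is a finite, possibly empty, word of moves $\pr p$ and $[q]$ with real budgets $p,q\ge0$. For a finite set $\Ag_0$, the language $\Phi(\Ag_0)$ is generated by $\neg$ and $\to$ from the atoms $A\rhd_\sigma B$, where $A,B\subseteq\Ag_0$ and $\sigma$ is a schedule.
\end{definition}

We omit an empty schedule, and we define the other Boolean connectives as usual.

\begin{definition}\label{sat}
For a network $N$ whose agents include $\Ag_0$ and a spending function $s$,
\begin{enumerate}
\item $N,s\vDash A\rhd B$ if $B\subseteq A^*_s$,
\item $N,s\vDash A\rhd_{\pr p\sigma}B$ if $N,s+t\vDash A\rhd_\sigma B$ for some spending function $t$ with $\|t\|\le p$,
\item $N,s\vDash A\rhd_{[q]\sigma}B$ if $N,s+t\vDash A\rhd_\sigma B$ for every spending function $t$ with $\|t\|\le q$.
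\end{enumerate}
The connectives are classical. We write $N\vDash\phi$ for $N,0\vDash\phi$.
\end{definition}

For one-move schedules these are the two semantics of~\cite{nt}. In general, $N\vDash A\rhd_\sigma B$ says that the promoter has a winning strategy in the following game. She chooses the spending at the promotional moves and the preventer chooses it at the preventive moves. She wins if $B\subseteq A^*_s$, where $s$ is the sum of all choices. Either party may spend on any agent.

\subsection{Axioms}

The system consists of the propositional tautologies in $\Phi(\Ag_0)$, the six axioms listed in the introduction, and Modus Ponens. As usual, $\vdash\phi$ denotes provability and $X\vdash\phi$ denotes provability from hypotheses $X$.

\subsection{Examples}

Our first example combines two statements with different orders of moves.

\begin{lemma}
$\vdash A\rhd_{\pr2[5]}B\to(B\rhd_{[3]\pr1}C\to A\rhd_{\pr2[3]\pr1}C)$.
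\end{lemma}
\begin{proof}
By Monotonicity and Regrouping, the hypotheses yield $A\rhd_{\pr2[3]\pr0}B$ and $B\rhd_{\pr0[3]\pr1}C$. Apply Transitivity.
\end{proof}

The completeness proof needs a general form of this derivation. It is stated in terms of the following data.

\begin{definition}
Let $Q(\sigma)$ be the sum of the preventive budgets in $\sigma$. The exposure of a promotional move is the sum of the preventive budgets to its right. For $y\ge0$, let $P_\sigma(y)$ be the total budget of the promotional moves of $\sigma$ whose exposure is at most $y$.
\end{definition}

For $\sigma=\pr2[3]\pr1$, we have $Q(\sigma)=3$, $P_\sigma(y)=1$ for $y<3$, and $P_\sigma(y)=3$ for $y\ge3$.

\begin{lemma}\label{normal}
If $Q(\sigma)=Q(\tau)$ and $P_\sigma=P_\tau$, then $\vdash A\rhd_\sigma B\leftrightarrow A\rhd_\tau B$.
\end{lemma}
\begin{proof}
Regrouping preserves $Q$ and $P$. It reduces every schedule to one in which all budgets are positive and the two kinds of moves alternate. Such a schedule is determined by $Q$ and $P$. Indeed, the exposures and budgets of its promotional moves are the positions and sizes of the jumps of $P$, where a positive $P(0)$ counts as a jump at $0$. Its preventive budgets are the gaps between consecutive elements of the set formed by these exposures, $0$, and $Q$.
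\end{proof}

Let $X=\{A_i\rhd_{\sigma_i}B_i\mid1\le i\le m\}$ be a finite set of atoms. For $I\subseteq\{1,\dots,m\}$, let $\mathrm{cl}_I(A)$ be the least $Z\supseteq A$ such that $A_i\subseteq Z$ implies $B_i\subseteq Z$ for each $i\in I$. This is the hypergraph closure used in~\cite{nt15}.

\begin{definition}
The set $X$ supports $A\rhd_\tau B$ if there is $I\subseteq\{1,\dots,m\}$ such that
\begin{enumerate}
\item[(S1)] $B\subseteq\mathrm{cl}_I(A)$,
\item[(S2)] $Q(\tau)\le Q(\sigma_i)$ for each $i\in I$,
\item[(S3)] $\sum_{i\in I}P_{\sigma_i}(y)\le P_\tau(y)$ for each $y\ge0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{derive}
If $X$ supports $A\rhd_\tau B$, then $X\vdash A\rhd_\tau B$.
\end{lemma}
\begin{proof}
Fix $I$ as in the definition and let $Q=Q(\tau)$. We first make the schedules parallel. Let $0=y_0<\dots<y_n=Q$ list $0$, $Q$, and all exposures below $Q$ that occur in $\tau$ or in some $\sigma_i$ with $i\in I$. For a non-negative vector $r=(r_0,\dots,r_n)$, put
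$$
\pi(r)=\pr{r_n}[y_n-y_{n-1}]\pr{r_{n-1}}\cdots[y_1-y_0]\pr{r_0}.
$$
Let $\sigma$ be $\tau$ or one of these $\sigma_i$. Let $r^\sigma_k$ be the total budget of its promotional moves whose exposure $e$ satisfies $\min(e,Q)=y_k$. By (S2), we can lower the preventive budgets of $\sigma$, exhausting them from the left, until their sum is $Q$. This changes each exposure $e$ to $\min(e,Q)$. Hence Monotonicity and Lemma~\ref{normal} give
$$
X\vdash A_i\rhd_{\pi(r^{\sigma_i})}B_i\qquad\mbox{for each }i\in I.
$$

By (S1), there are distinct $i_1,\dots,i_h\in I$ and sets $Z_0,\dots,Z_h$ with
\begin{equation}\label{chain}
Z_0=A,\qquad A_{i_l}\subseteq Z_{l-1},\qquad Z_l=Z_{l-1}\cup B_{i_l},\qquad B\subseteq Z_h.
\end{equation}
Augment the atom with index $i_l$ by $Z_{l-1}$, and end the chain with the Reflexivity instance $Z_h\rhd_{\pi(0)}B$. Transitivity then gives $X\vdash A\rhd_{\pi(r)}B$, where $r=\sum_lr^{\sigma_{i_l}}$.

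Let $d_k=\sum_{l\le k}(r^\tau_l-r_l)$. Then $d_k\ge0$ by (S3), applied at $y_k$ if $k<n$ and at a large $y$ if $k=n$. By Reflexivity and Transitivity, add $d_n$ to coordinate $n$ of $r$. Then, for $k=n,\dots,1$, use Regrouping and Delay to move the amount $d_{k-1}$ from coordinate $k$ to coordinate $k-1$. Just before this step, coordinate $k$ equals $r_k+d_k=r^\tau_k+d_{k-1}$. So the step is possible and leaves $r^\tau_k$ there. At the end, coordinate $0$ equals $r_0+d_0=r^\tau_0$. Thus $X\vdash A\rhd_{\pi(r^\tau)}B$, and $X\vdash A\rhd_\tau B$ by Lemma~\ref{normal}.
\end{proof}

\subsection{Soundness}

\begin{theorem}\label{soundness}
If $\phi\in\Phi(\Ag_0)$ and $\vdash\phi$, then $N,s\vDash\phi$ for every network $N$ whose agents include $\Ag_0$ and every spending function $s$.
\end{theorem}

Only the six axioms need checking. We fix $N$ and treat them in three lemmas.

\begin{lemma}
Reflexivity and Augmentation hold at every $s$.
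\end{lemma}
\begin{proof}
For the empty schedule, this follows from $A\subseteq A^*_s$ and from $A^*_s\cup C\subseteq(A\cup C)^*_s$, which holds by Lemma~\ref{closure}. If an atom, or an implication between two atoms, holds at every $s$, then it still does after the same move is put in front of each schedule. The lemma follows by induction on length.
\end{proof}

\begin{lemma}
Transitivity holds at every $s$.
\end{lemma}
\begin{proof}
By Lemma~\ref{closure} and induction on the length of $\sigma$,
\begin{equation}\label{persist}
\mbox{if $s\preceq s'$ and $N,s\vDash A\rhd_\sigma B$, then $N,s'\vDash A\rhd_\sigma B$.}
\end{equation}
We use induction on the common length of the two parallel schedules. Length zero is Lemma~\ref{closure}. If both start with $[q]$, apply the induction hypothesis at $s+t$ for each $t$ with $\|t\|\le q$.

Suppose that they start with $\pr p$ and $\pr{p'}$, with witnesses $t$ and $t'$. Let $u=t^++(t')^+$, which is the function $t\oplus_\lambda t'$ of~\cite{nt}. Then $\|u\|\le p+p'$, $t\preceq u$, and $t'\preceq u$. By~(\ref{persist}), both hypotheses hold at $s+u$ with their first moves removed. By the induction hypothesis, $u$ is a witness for the conclusion.
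\end{proof}

\begin{lemma}
Monotonicity, Delay, and Regrouping hold at every $s$.
\end{lemma}
\begin{proof}
A common prefix preserves implications that hold at every $s$. So we may assume that the change occurs at the start of the schedule. Monotonicity restricts the range of a universal quantifier. For Delay, the promoter uses the same campaign whatever the preventer has done, and the sum of the two campaigns does not depend on their order. Regrouping follows from Lemma~\ref{split} and the fact that only the zero function has cost $0$.
\end{proof}

\subsection{Completeness}

Fix finite sets of atoms $X=\{A_i\rhd_{\sigma_i}B_i\mid1\le i\le m\}$ and $Y$ in $\Phi(\Ag_0)$ such that $X$ supports no member of $Y$. We construct a canonical network $N_{X,Y}$ in which all of $X$ is true and all of $Y$ is false.

Let $J_i$ be the set of occurrences of promotional moves in $\sigma_i$, and let $J$ be the disjoint union of these sets. Write $p_j$ and $e_j$ for the budget and the exposure of $j\in J$. Choose the following, in order.
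\begin{enumerate}
\item An integer $L\ge1$ that bounds both the length and the sum of all budgets of each schedule in $X\cup Y$.
\item A number $\gamma>0$ such that distinct numbers among the exposures and the values $Q(\sigma)$ of these schedules differ by more than $2\gamma$. Put $\delta=\gamma/L$.
\item A number $\eta>0$ such that $|J|\eta$ is smaller than each positive number of the form $\sum_{i\in I}P_{\sigma_i}(y)-P_\tau(y)$, where $I\subseteq\{1,\dots,m\}$, $y\ge0$, and $\tau$ occurs in $Y$. There are only finitely many such numbers.
\item An integer $K\ge L^2/(\delta\gamma)$ and a finite set $U$ of new agents with $|U|\ge K+KL/\eta+L/\delta$.
\end{enumerate}

\begin{definition}
The inputs are the members of $U$ and new agents $\alpha(j,D)$, one for each $j\in J$ and each $D\subseteq U$ with $|D|=K$. Each $u\in U$ has propensity $-1$ and threshold $-\delta$. Agent $\alpha(j,D)$ has propensity $1$ and threshold $p_j$.
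\end{definition}

No agent will put pressure on an input. So the set of inputs that adopt under $s$ is
$$
S(s)=\{u\in U\mid s(u)\le\delta\}\cup\{\alpha(j,D)\mid s(\alpha(j,D))\ge p_j\}.
$$
Informally, the preventer attacks by blocking members of $U$. By paying for $\alpha(j,D)$, the promoter makes move $j$ and is excused for the blocked members of $D$.

\begin{definition}
Let $S$ be a set of inputs and $T=U\setminus S$. The set $S$ enables an index $i$ if
\begin{enumerate}
\item[(E1)] $\delta|T|\le Q(\sigma_i)$, and
\item[(E2)] for each $j\in J_i$ there is $D$ with $\alpha(j,D)\in S$ and $\delta|T\setminus D|\le e_j+\gamma$.
\end{enumerate}
Let $I(s)$ be the set of indices enabled by $S(s)$.
\end{definition}

If $S$ enables $i$, then so does every larger set of inputs. The rest of the network uses conjunctive agents $\beta$, as in the promotional construction of~\cite{nt}.

\begin{definition}
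The agents of $N_{X,Y}$ are the members of $\Ag_0$, the inputs, and a new agent $\beta(i,S)$ for each $i$ and each $S$ that enables $i$. Each member of $A_i\cup S$ has influence $1$ on $\beta(i,S)$, and $\beta(i,S)$ has influence $1$ on each member of $B_i$. All other values of $w$ are $0$. Agent $\beta(i,S)$ has threshold $|A_i|+|S|$, and each member of $\Ag_0$ has threshold $1$. All agents except the inputs have propensity $0$.
\end{definition}

\begin{lemma}\label{diffusion}
$A^*_s\cap\Ag_0=\mathrm{cl}_{I(s)}(A)$ for each $A\subseteq\Ag_0$ and each $s$.
\end{lemma}
\begin{proof}
We have $S(s)\subseteq A^*_s$. If $i\in I(s)$ and $A_i\subseteq A^*_s$, then $\beta(i,S(s))\in A^*_s$, and hence $B_i\subseteq A^*_s$. This gives $\mathrm{cl}_{I(s)}(A)\subseteq A^*_s\cap\Ag_0$. Conversely, consider
$$
Z=\mathrm{cl}_{I(s)}(A)\cup S(s)\cup\{\beta(i,S)\mid S\subseteq S(s),\ A_i\subseteq\mathrm{cl}_{I(s)}(A)\}.
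$$
No input or $\beta$-agent outside $Z$ satisfies~(\ref{adopt}). If $\beta(i,S)\in Z$, then $S(s)$ enables $i$, so $B_i\subseteq Z$. Thus no member of $\Ag_0\setminus Z$ satisfies~(\ref{adopt}) either. Therefore $Z$ is $s$-closed and $A^*_s\subseteq Z$.
\end{proof}

\begin{lemma}\label{true}
$N_{X,Y}\vDash A_i\rhd_{\sigma_i}B_i$ for each $i$.
\end{lemma}
\begin{proof}
At move $j\in J_i$, the promoter lets $D_j$ consist of $K$ members of $U$ that have received the most money so far. She spends $p_j$ on $\alpha(j,D_j)$.

Let $s$ be the final spending in a play that follows this strategy, and let $T=U\setminus S(s)$. Only the preventer spends on $U$, so $\delta|T|\le\sum_{u\in U}s(u)\le Q(\sigma_i)\le L$. This gives (E1) and $|T|\le L/\delta$.

Before move $j$, each member of $U\setminus D_j$ had received at most $L/K$. After that move, at most $e_j$ was spent on $U$. Hence
$$
\delta|T\setminus D_j|\le\sum_{u\in T\setminus D_j}s(u)\le\frac L\delta\cdot\frac LK+e_j\le e_j+\gamma.
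$$
Since $\alpha(j,D_j)\in S(s)$, condition (E2) holds too. Thus $i\in I(s)$, and $B_i\subseteq(A_i)^*_s$ by Lemma~\ref{diffusion}.
\end{proof}

The next lemma must allow for a promoter who spreads partial payments over many inputs and completes some of them later.

\begin{lemma}\label{false}
$N_{X,Y}\nvDash A\rhd_\tau B$ for each $A\rhd_\tau B\in Y$.
\end{lemma}
\begin{proof}
At any moment of a play, call $\alpha(j,D)$ {\em heavy} if it has received more than $\eta$. Call $u\in U$ {\em fresh} if the preventer has not picked it before and $u\notin D$ for every heavy $\alpha(j,D)$.

At a move $[q]$, let $k=\max\{0,\lceil q/\delta\rceil-1\}$, so that $q-\delta\le k\delta\le q$. If $k=0$, the preventer spends nothing. Otherwise he picks $k$ fresh agents and spends $q/k>\delta$ on each. This is always possible. Indeed, at most $L/\eta$ agents are heavy, they exclude at most $KL/\eta$ members of $U$, and he needs at most $L/\delta$ picks in the whole play.

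Let $s$ be the final spending in a play that follows this strategy. Put $T=U\setminus S(s)$ and $I=I(s)$. All picked agents belong to $T$. Since there are at most $L$ moves and $L\delta=\gamma$, we have:
\begin{quote}
$(*)$ During a final segment of $\tau$ whose preventive budgets sum to $e$, the preventer picks at least $(e-\gamma)/\delta$ agents.
\end{quote}

We show that $I$ satisfies (S2) and (S3). If $i\in I$, then $(*)$ and (E1) give $Q(\tau)-\gamma\le\delta|T|\le Q(\sigma_i)$. By the choice of $\gamma$, this implies $Q(\tau)\le Q(\sigma_i)$.

For (S3), fix $y\ge0$. Consider $i\in I$ and $j\in J_i$ with $e_j\le y$, and let $D_j$ witness (E2). We claim that the promotional moves of $\tau$ with exposure greater than $y$ together spend at most $\eta$ on $\alpha(j,D_j)$. Suppose not, and let $e$ be the exposure of the last such move. Then $e>y\ge e_j$, so $e>e_j+2\gamma$. From that move on, $\alpha(j,D_j)$ is heavy, so all later picks lie outside $D_j$. By $(*)$,
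$$
\delta|T\setminus D_j|\ge e-\gamma>e_j+\gamma.
$$
This contradicts (E2) and proves the claim.

Agent $\alpha(j,D_j)$ receives at least $p_j$ in total, all from the promoter. By the claim, at least $p_j-\eta$ comes from her moves with exposure at most $y$. These moves have total budget $P_\tau(y)$, and different $j$ give different agents. Summing over $j$,
$$
\sum_{i\in I}P_{\sigma_i}(y)-|J|\eta\le P_\tau(y).
$$
By the choice of $\eta$, condition (S3) follows.

Since $X$ does not support $A\rhd_\tau B$, condition (S1) fails for $I$. By Lemma~\ref{diffusion}, $B\not\subseteq A^*_s$. So the preventer wins every play.
\end{proof}

We can now prove the main theorem. A partition $(X,Y)$ of the atoms of $\phi$ {\em falsifies} $\phi$ if $\phi$ is propositionally false when $X$ is made true and $Y$ is made false. Either part may be empty.

\begin{theorem}\label{completeness}
For each $\phi\in\Phi(\Ag_0)$, the following are equivalent:
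\begin{enumerate}
\item $\vdash\phi$;
\item $N\vDash\phi$ for every social network $N$ whose agents include $\Ag_0$;
\item for each partition $(X,Y)$ that falsifies $\phi$, the set $X$ supports a member of $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 implies item 2 by Theorem~\ref{soundness}. If item 3 fails for $(X,Y)$, then $N_{X,Y}\nvDash\phi$ by Lemmas~\ref{true} and~\ref{false}. So item 2 implies item 3.

Assume item 3. By Lemma~\ref{derive} and the deduction theorem, $\vdash\bigwedge X\to\bigvee Y$ for each partition $(X,Y)$ that falsifies $\phi$. These finitely many implications exclude every truth assignment that makes $\phi$ false. Hence $\vdash\phi$ by propositional logic.
\end{proof}

The promotional system of~\cite{nt} consists of Reflexivity, Augmentation, and Transitivity for schedules $\pr p$. The preventive system consists of the same three axioms and Monotonicity for schedules $[q]$.

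\begin{corollary}[Naumov and Tao~\cite{nt}]\label{old}
Each of these two systems is complete for its language.
\end{corollary}
\begin{proof}
It suffices to check Lemma~\ref{derive} within each system. For schedules $\pr{p_i}$ and $\tau=\pr p$, condition (S3) says that $\sum_{i\in I}p_i\le p$. Apply Augmentation and Transitivity along~(\ref{chain}), and assign the unused budget to the final Reflexivity instance. For schedules $[q_i]$ and $\tau=[q]$, condition (S2) says that $q\le q_i$ for $i\in I$. Lower these budgets to $q$ by Monotonicity and follow the same chain.
\end{proof}

The countermodels of~\cite{nt} have sizes bounded in terms of the numbers of atoms and named agents. With two moves, no such bound exists.

\begin{corollary}\label{size}
For distinct agents $a,b$ and each integer $n\ge2$, the formula $\{a\}\rhd_{[1]\pr1}\{b\}\to\{a\}\rhd_{\pr n[1]}\{b\}$ has a countermodel, but none with at most $n$ agents.
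\end{corollary}
\begin{proof}
The hypothesis does not support the conclusion: the empty $I$ violates (S1), and the non-empty one violates (S3) at $y=0$. So a countermodel exists by Theorem~\ref{completeness}.

In a network with at most $n$ agents, let $u$ spend $1$ on each agent of non-negative propensity and nothing elsewhere. Then $\|u\|\le n$, and $t\preceq u$ whenever $\|t\|\le1$. By Lemma~\ref{closure}, playing $u$ in advance is at least as good as any reply of cost at most $1$.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{complexity}
For formulas with rational budgets written in binary, provability is $\Pi^p_2$-complete. It remains $\Pi^p_2$-complete when all schedules have the form $\pr p$. It is coNP-complete when all schedules have the form $[q]$.
\end{theorem}
\begin{proof}
Given $I$, conditions (S1)--(S3) can be checked in polynomial time. In (S3) it suffices to test the exposures that occur in the $\sigma_i$, since the left side increases only at these points and the right side is non-decreasing. So item 3 of Theorem~\ref{completeness} is a $\Pi^p_2$ condition.

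For hardness, we use the $\Pi^p_2$-complete problem~\cite{w76} of deciding the truth of $\forall x_1\dots x_n\,\exists x_{n+1}\dots x_k\,F$, where $F$ is in conjunctive normal form. Let $\Ag_0$ have an agent for each variable and each clause. For a literal $\ell$, let $B_\ell$ consist of its variable and the clauses that contain $\ell$, and let $\rho(\ell)$ be $\varnothing\rhd_{\pr1}B_\ell$. Let $\phi$ be
$$
\Big(\bigwedge_{i\le n}(\rho(x_i)\vee\rho(\neg x_i))\wedge\bigwedge_{i>n}(\rho(x_i)\wedge\rho(\neg x_i))\Big)\to\varnothing\rhd_{\pr k}\Ag_0.
$$
The atoms of a set of literals support the conclusion exactly when at most $k$ of the corresponding sets $B_\ell$ cover $\Ag_0$. Such a cover uses one literal of each variable and meets every clause. In other words, it is a satisfying assignment of $F$ chosen from these literals.

If the quantified formula is true, then each $X$ that makes the hypothesis of $\phi$ true supports the conclusion. Hence $\vdash\phi$. If it is false, take an assignment of $x_1,\dots,x_n$ with no satisfying extension. Let $X$ consist of the atoms of its literals and of all literals of $x_{n+1},\dots,x_k$. Let $Y$ consist of the conclusion. Then $N_{X,Y}\nvDash\phi$, so $\nvdash\phi$.

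If all schedules have the form $[q]$, then (S3) is vacuous, and it suffices to test the largest $I$ that satisfies (S2). So support is decidable in polynomial time and provability is in coNP. For hardness, replace each variable $x$ of a propositional formula with $\varnothing\rhd_{[0]}\{x\}$. None of these atoms is supported by the others, so the result is provable exactly when the original formula is a tautology.
\end{proof}

\section{Logic of Nested Marketing}\label{nested}

A schedule is a string of quantifiers with no connectives between them. In this section we show that no effective complete system exists if this restriction is dropped.

\subsection{Syntax and Semantics}

\begin{definition}
Fix a countably infinite supply of agent names. Modal formulas are generated from the atoms $A\rhd B$, for finite sets of names $A$ and $B$, by $\neg$, $\to$, and the modalities $\Box_p$ for $p\ge0$. Atoms and connectives are interpreted as in Definition~\ref{sat}, and $N,s\vDash\Box_p\phi$ if $N,s+t\vDash\phi$ for every spending function $t$ with $\|t\|\le p$.
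\end{definition}

Let $\Diamond_p$ abbreviate $\neg\Box_p\neg$. Then, for example, $A\rhd_{\pr2[3]}B$ has the same meaning as $\Diamond_2\Box_3(A\rhd B)$. A formula is {\em valid} if it holds at $s=0$ in every network that contains the agents it names. It is {\em satisfiable} if its negation is not valid.

\subsection{Non-axiomatizability}

\begin{theorem}\label{nonaxiom}
The set of valid modal formulas whose only modality is $\Box_1$ is not recursively enumerable.
\end{theorem}

By Lemma~\ref{split}, for a positive integer $k$ we may treat $\Box_k$ as an abbreviation for $k$ copies of $\Box_1$.

A {\em domino system} is a finite set $\Delta$ with relations $H,V\subseteq\Delta^2$. A {\em tiling} is a map $f:\mathbb N^2\to\Delta$ such that $(f(m,n),f(m+1,n))\in H$ and $(f(m,n),f(m,n+1))\in V$ for all $m,n$. A {\em periodic tiling} is such a map on $\mathbb Z_k^2$ for some $k\ge1$. We use the theorem of Gurevich and Koryakov~\cite{gk72} (see also~\cite[Section 3.1]{bgg}): {\em no decidable set of domino systems contains all systems that have a periodic tiling and excludes all systems that have no tiling.}

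Our encoding follows the $\forall\exists\forall$ pattern of Kahr, Moore, and Wang~\cite{kmw}. Columns and rows will be campaigns, and a cell will be the sum of a column and a row. Consecutive columns target agents of opposite propensity. This lets us separate a new column from the one before it. Rows are treated in the same way.

Given a domino system, take distinct names $c_0,c_1,r_0,r_1$, and $d^{ij}_g$ for $i,j\in\{0,1\}$ and $g\in\Delta$. Define
\begin{gather*}
\mathsf C_0=\varnothing\rhd\{c_0\},\qquad\mathsf C_1=\neg(\varnothing\rhd\{c_1\}),\qquad\mathsf D^{ij}_g=\varnothing\rhd\{d^{ij}_g\},\\
\mathsf R_0=\varnothing\rhd\{r_0\},\qquad\mathsf R_1=\neg(\varnothing\rhd\{r_1\}).
\end{gather*}
Let $\chi$ be the conjunction of the following formulas, over all $\mathsf M\in\{\mathsf C_0,\mathsf C_1,\mathsf R_0,\mathsf R_1\}$ and all values of the free indices $i,j\in\{0,1\}$:
\begin{gather}
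\Diamond_5\mathsf C_0\wedge\Diamond_5\mathsf R_0,\tag{F1}\\
\Box_4\neg\mathsf M\wedge\Box_5(\mathsf M\to\Box_{11}\mathsf M),\tag{F2}\\
\Box_{10}\Big(\mathsf C_i\wedge\mathsf R_j\to\bigvee_g\mathsf D^{ij}_g\Big),\tag{F3}\\
\bigwedge_g\Box_{10}\Big(\mathsf C_i\wedge\mathsf R_j\wedge\mathsf D^{ij}_g\to\Box_6\big((\mathsf C_{1-i}\vee\mathsf R_{1-j})\to\mathsf D^{ij}_g\big)\Big),\tag{F4}\\
\Box_5\Big(\mathsf C_i\to\Diamond_5\Big(\mathsf C_{1-i}\wedge\Box_5\bigwedge_j\Big(\mathsf R_j\to\bigwedge_{(g,h)\notin H}\neg(\mathsf D^{ij}_g\wedge\mathsf D^{1-i,j}_h)\Big)\Big)\Big),\tag{F5}\\
\Box_5\Big(\mathsf R_j\to\Diamond_5\Big(\mathsf R_{1-j}\wedge\Box_5\bigwedge_i\Big(\mathsf C_i\to\bigwedge_{(g,h)\notin V}\neg(\mathsf D^{ij}_g\wedge\mathsf D^{i,1-j}_h)\Big)\Big)\Big).\tag{F6}
\end{gather}

\begin{lemma}\label{totiling}
If $\chi$ is satisfiable, then the domino system has a tiling.
\end{lemma}
\begin{proof}
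Let $N,0\vDash\chi$. We construct spending functions $x_0,x_1,\dots$ of cost at most $5$ such that $\mathsf C_{m\bmod2}$ holds at $x_m$, with $0\preceq x_m$ for even $m$ and $x_m\preceq0$ for odd $m$.

By (F1), $\mathsf C_0$ holds at some $z$ of cost at most $5$. By Lemma~\ref{closure}, we can take $x_0=z^+$. Given $x_m$, let $i=m\bmod2$, and let $z_m$ witness the diamond of (F5) at $x_m$. So $\|z_m\|\le5$ and $\mathsf C_{1-i}$ holds at $x_m+z_m$. If $i=0$, put $x_{m+1}=z_m^-$, so that $x_{m+1}\preceq x_m+z_m$. If $i=1$, put $x_{m+1}=z_m^+$, so that $x_m+z_m\preceq x_{m+1}$. In both cases, $\mathsf C_{1-i}$ holds at $x_{m+1}$ by Lemma~\ref{closure}. By (F2), $\|x_{m+1}\|>4$. Hence
\begin{equation}\label{remainder}
z_m-x_{m+1}\mbox{ is a spending function of cost less than }1.
\end{equation}
Construct $y_0,y_1,\dots$ in the same way from $\mathsf R_0$, $\mathsf R_1$, and (F6).

Let $i=m\bmod2$ and $j=n\bmod2$. By (F2), $\mathsf C_i\wedge\mathsf R_j$ holds at $x_m+y_n$. By (F3), we can choose $f(m,n)$ such that $\mathsf D^{ij}_{f(m,n)}$ holds there.

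To check the horizontal condition, put $u=x_m+z_m+y_n$. By~(\ref{remainder}), $u$ is obtained from each of $x_m$, $x_{m+1}$, and $y_n$ by spending at most $11$ more. So $\mathsf C_i$, $\mathsf C_{1-i}$, and $\mathsf R_j$ hold at $u$ by (F2). Also, $u$ is obtained from each of $x_m+y_n$ and $x_{m+1}+y_n$ by spending at most $6$ more. So $\mathsf D^{ij}_{f(m,n)}$ and $\mathsf D^{1-i,j}_{f(m+1,n)}$ hold at $u$ by (F4). Applying the innermost box of (F5) at $x_m+z_m$ to $y_n$, we obtain $(f(m,n),f(m+1,n))\in H$. The vertical condition follows symmetrically from (F6).
\end{proof}

\begin{lemma}\label{fromtiling}
If the domino system has a periodic tiling, then $\chi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $f$ tile $\mathbb Z_k^2$. Doubling the period, we may assume that $k$ is even. Take input agents $a_m$ and $b_n$ for $m,n\in\mathbb Z_k$, with no pressure on them. An input with an even index has propensity $1$ and threshold $4.5$, and we call it {\em selected} if it adopts. An input with an odd index has propensity $-1$ and threshold $-4.5$, and we call it {\em selected} if it does not adopt.

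Spending $5$ on an input selects it, and further spending never undoes a selection. Spending functions of cost at most $4$, $5$, $10$, and $16$ select at most $0$, $1$, $2$, and $3$ inputs, respectively.

All other agents have propensity $0$. An agent that receives influence $1$ from each member of a set $W$, and no other influence, computes the disjunction of $W$ if its threshold is $1$. It computes the conjunction of $W$ if its threshold is $|W|$. Let $c_0$ be the disjunction of the even $a_m$, and let $c_1$ be the conjunction of the odd $a_m$. Then $\mathsf C_i$ holds exactly when some $a_m$ of parity $i$ is selected. Define $r_0$ and $r_1$ from the $b_n$ in the same way.

For even $m$, let $W_m=\{a_m\}$. For odd $m$, let $W_m$ consist of all $a_{m'}$ with odd $m'\ne m$. If $a_m$ is the only selected $a$-agent of its parity, then, for $m'$ of that parity, all members of $W_{m'}$ adopt exactly when $m'=m$. Define $W'_n$ from the $b$-agents in the same way. Add an agent $\beta_{mn}$ for the conjunction of $W_m\cup W'_n$. Let $d^{ij}_g$ be the disjunction of those $\beta_{mn}$ for which $m$ has parity $i$, $n$ has parity $j$, and $f(m,n)=g$. Then:
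\begin{quote}
$(**)$ If $a_m$ is the only selected $a$-agent of parity $i$ and $b_n$ is the only selected $b$-agent of parity $j$, then $\mathsf D^{ij}_g$ holds exactly when $g=f(m,n)$.
\end{quote}

Formulas (F1) and (F2) follow from the properties of selection. Under the hypothesis of (F3), exactly two inputs are selected, so $(**)$ applies. In (F4), at most three inputs are selected after both campaigns. If $\mathsf C_{1-i}\vee\mathsf R_{1-j}$ holds, then the third input is neither an $a$-agent of parity $i$ nor a $b$-agent of parity $j$. So $(**)$ applies before and after the second campaign with the same $m$ and $n$.

For (F5), suppose that the first campaign selects $a_m$ of parity $i$. Let the second spend $5$ on $a_{m+1}$. If $\mathsf R_j$ holds after the third, then the selected inputs are exactly $a_m$, $a_{m+1}$, and one $b_n$ of parity $j$. By $(**)$, $\mathsf D^{ij}_g\wedge\mathsf D^{1-i,j}_h$ implies $(g,h)=(f(m,n),f(m+1,n))\in H$. Formula (F6) is symmetric.
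\end{proof}

\begin{lemma}\label{re}
The satisfiable modal formulas with integer budgets form a recursively enumerable set.
\end{lemma}
\begin{proof}
Fix a finite set of agents. The statement $B\subseteq A^*_s$ says that each $s$-closed superset of $A$ contains $B$. This is a finite Boolean combination of inequalities~(\ref{adopt}), which are polynomial in the values of $w$, $\lambda$, $\theta$, and $s$. A modality quantifies over finitely many reals. Thus satisfiability over this set of agents translates effectively into a sentence about the ordered field of real numbers. The truth of such sentences is decidable by Tarski's theorem~\cite{t51}. It remains to try each number of unnamed agents in turn.
\end{proof}

To finish the proof of Theorem~\ref{nonaxiom}, consider the set of domino systems for which $\chi$ is satisfiable. It is recursively enumerable by Lemma~\ref{re}. If the theorem were false, its complement would be recursively enumerable too, so the set would be decidable. By Lemmas~\ref{totiling} and~\ref{fromtiling}, this contradicts the theorem of Gurevich and Koryakov.

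\section{Conclusion}\label{conclusion}

Six axioms describe influence under any finite sequence of observed promotional and preventive campaigns. The resulting completeness theorem contains both theorems of Naumov and Tao. For rational budgets, provability has the same complexity as in their promotional system, although the number of alternations is unbounded. With arbitrary connectives between campaigns, there is no recursive axiomatization. We leave open the intermediate case in which only conjunction and disjunction may occur in the scope of $\Box_p$ and $\Diamond_p$.

\begin{thebibliography}{99}
\bibitem{a74} W. W. Armstrong. Dependency structures of data base relationships. In {\em IFIP Congress}, pages 580--583, 1974.
\bibitem{an} S. Azimipour and P. Naumov. Lighthouse principle for diffusion in social networks. {\em Journal of Applied Logics}, 2018. arXiv:1601.04098.
\bibitem{bcrs} A. Baltag, Z. Christoff, R. K. Rendsvig, and S. Smets. Dynamic epistemic logics of diffusion and prediction in social networks. {\em Studia Logica}, 107:489--531, 2019.
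\bibitem{bgg} E. B\"orger, E. Gr\"adel, and Y. Gurevich. {\em The Classical Decision Problem}. Springer, 1997.
\bibitem{ch15} Z. Christoff and J. U. Hansen. A logic for diffusion in social networks. {\em Journal of Applied Logic}, 13(1):48--77, 2015.
\bibitem{gmp} R. Galimullin, M. Mittelmann, and L. Perrussel. Formal verification of diffusion auctions. arXiv:2511.08765, 2025.
\bibitem{g78} M. Granovetter. Threshold models of collective behavior. {\em American Journal of Sociology}, 83(6):1420--1443, 1978.
\bibitem{gk72} Yu. Sh. Gurevich and I. O. Koryakov. A remark on R. Berger's work on the domino problem. {\em Siberian Mathematical Journal}, 13(2):319--321, 1972.
\bibitem{kmw} A. S. Kahr, E. F. Moore, and H. Wang. Entscheidungsproblem reduced to the $\forall\exists\forall$ case. {\em Proceedings of the National Academy of Sciences}, 48:365--377, 1962.
\bibitem{nt15} P. Naumov and J. Tao. The budget-constrained functional dependency. arXiv:1507.05964, 2015.
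\bibitem{nt} P. Naumov and J. Tao. Marketing impact on diffusion in social networks. arXiv:1601.05283, 2016.
\bibitem{s78} T. C. Schelling. {\em Micromotives and Macrobehavior}. Norton, 1978.
\bibitem{t51} A. Tarski. {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{vlmm} V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morarescu. Allocating marketing resources over social networks: A long-term analysis. arXiv:2011.09268, 2020.
\bibitem{w76} C. Wrathall. Complete sets and the polynomial-time hierarchy. {\em Theoretical Computer Science}, 3(1):23--33, 1976.
\end{thebibliography}

\end{document}
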